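# CNP-SpAM: Optimal Polynomial-Time Tests for High-dimensional Sparse Additive Models and a Statistical–Computational Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Testing whether a covariate has any effect is the basic inferential task in a sparse additive model. We determine how large the effect must be for a polynomial-time test to find it, and show that unrestricted tests can find polynomially smaller effects. Consider $n$ observations, $s$ active components and smoothness $\alpha$, and put $a=4\alpha/(4\alpha+1)$. Under a sparse eigenvalue condition, the minimax squared separation is $(\sqrt s/n)^a+s/n$ up to logarithms. A greedy algorithm, CNP-SpAM, attains $(s/n)^a$. Under a planted clique hypothesis, no polynomial-time test improves on this by a power of $n$. When the joint density of the covariates is bounded above and below, a debiased version attains $n^{-a}+(s/n)^{2a^2}$, which is optimal under a three-way planted clique hypothesis. Efficient tests then have oracle power up to sparsity $n^{1/2-1/(8\alpha)}$ and no further, although exhaustive search retains it beyond that point.

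*Keywords:* Additive model; Debiasing; Minimax testing; Planted clique; Variable selection.

## 1 Introduction

After a high-dimensional regression has been fitted, one wants to know which covariates matter. A flexible setting for this question is the sparse additive model (SpAM)

$$
y_i=\sum_{j=1}^p f_j(x_{ij})+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}
$$

in which at most $s$ components are nonzero. Estimation of the whole regression function is well understood. Convex programs attain its minimax rate under suitable design conditions (Ravikumar et al. 2009, Meier et al. 2009, Koltchinskii & Yuan 2010, Raskutti et al. 2012).

This paper concerns the hypothesis $H_0:f_1=0$. An oracle who knows the other components can detect $f_1$ once $\|f_1\|^2\gg n^{-a}$, where $a=4\alpha/(4\alpha+1)$ (Ingster & Sapatinas 2009). He, Wu, Zhou & Feng (2022) proposed a fast chi-squared test of $H_0$ with growing degrees of freedom, intended to work without strict constraints on the correlation between covariates. They derive its null distribution when the decorrelated basis matrix is uniform on a Stiefel manifold. Their work leaves open how much power a fast test can have, and whether speed costs any power.

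We next review related work. Gregory et al. (2021), Lu et al. (2020) and Guo et al. (2019) construct confidence statements for one component under further assumptions on how its covariate depends on the others. Gayraud & Ingster (2012), Butucea & Stepanova (2017) and Kotekal & Gao (2023) find detection and selection boundaries in white noise, where components do not interfere. Wahl (2014) selects among dependent covariates by exhaustive search over centered projection norms. For sparse linear regression, Cai & Guo (2017) give statistical limits for inference, and Mitra & Zhang (2016) give chi-squared tests for groups. The closest computational result is that of Xie & Huang (2026), who give evidence of barriers for testing linear functionals with general loadings. None of these works determines the separation rate for an additive component.

In this work, we establish the following squared separation rates, up to factors $n^{o(1)}$.

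| Design | All tests | Polynomial-time tests |
|---|---|---|
| Bounded sparse eigenvalues | $(\sqrt s/n)^a+s/n$ | $(s/n)^a$ |
| Bounded joint density | $n^{-a}$ if $s\le n^{(4\alpha-1)/(8\alpha-1)}$ | $n^{-a}+(s/n)^{2a^2}$ |

The lower bounds in the last column assume planted clique hypotheses. Everything else is unconditional.

The gap has a simple source. A large component can be masked by many weak components of correlated covariates, each too small to detect alone. If they share one unknown rough shape, they can be detected together. Finding that shape is a sparse principal component problem, with frequencies in the role of observations.

Section 2 states the model. Sections 3 and 4 present the algorithm and its debiased version. Section 5 gives the theorems, and Section 6 discusses their scope. All proofs are in the supplementary material.

We write $\ell=\log n$. The symbol $\|\cdot\|$ denotes the Euclidean norm, the operator norm or the norm of $L^2[0,1]$, and $\|\cdot\|_F$ is the Frobenius norm. For a measure $\nu$, we write $\nu g=\int g\,d\nu$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Constants $c,C>0$ do not depend on $n$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$.

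## 2 Sparse Additive Model

The covariate vectors in (1) are independent draws from an unknown law on $[0,1]^p$. The errors are independent $N(0,1)$ variables, independent of the covariates. Fix $\alpha\ge1$, $\kappa>1$ and $\delta\in(0,1/2)$, and assume throughout that

$$
2\le s\le n^{1-\delta},\qquad n^2\le p\le n^{1/\delta}.
$$

Let $\psi_{2k-1}(x)=\sqrt2\cos 2\pi kx$ and $\psi_{2k}(x)=\sqrt2\sin2\pi kx$. We write $\psi(x)$ for an initial segment of this sequence, of the length required by the context. The components are identified by $\int f_j=0$, so that $f_j=\sum_k\beta_{jk}\psi_k$. Let $S=\{j:f_j\ne0\}$.

**Condition 1.** $|S|\le s$ and $\sum_{j,k}k^{2\alpha}\beta_{jk}^2\le1$.

This is a Sobolev ball for the regression function. Bounding each component separately, as He et al. (2022) do, gives a larger class, to which our lower bounds also apply.

Put $\bar s=\lceil s\ell^2\rceil$.

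**Condition 2.** For every $T$ with $|T|\le\bar s$ and all $g_j\in L^2[0,1]$ with $\int g_j=0$,

$$
\kappa^{-1}\sum_{j\in T}\|g_j\|^2\le \mathrm E\Big\{\sum_{j\in T}g_j(x_{ij})\Big\}^2\le\kappa\sum_{j\in T}\|g_j\|^2 .
$$

This is the additive form of the sparse Riesz condition (Zhang & Huang 2008). It involves neither an irrepresentable condition nor the inverse of the full covariance operator. We also consider a much smaller class of designs.

**Condition 3.** The covariates have a joint density with values in $[1/\kappa,\kappa]$.

Condition 3 implies the inequalities of Condition 2 for every $T$. The risk of a test $\mathcal T$ at squared separation $t$ is

$$
\mathcal R(\mathcal T,t)=\sup_{f_1=0}\mathrm P(\mathcal T=1)+\sup_{\|f_1\|^2\ge t}\mathrm P(\mathcal T=0).
$$

The suprema range over all components and designs that satisfy the conditions in force. Our three rates are

$$
r_{\rm stat}=\Big(\frac{\sqrt s}{n}\Big)^a+\frac sn,\qquad
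r_{\rm poly}=\Big(\frac sn\Big)^a,\qquad
r_*=\max\{n^{-a},\,r_{\rm poly}^{2a}\}.
$$

Note that $4/5\le a<1$, that $1/a=1+1/(4\alpha)$, and that $r_*\le r_{\rm poly}$.

For a truncation size $d$, let $\Psi_j$ be the $n\times d$ matrix with entries $\psi_k(x_{ij})/\sqrt n$. Let $\beta_j=(\beta_{j1},\dots,\beta_{jd})^{\rm T}$. With $Y=(y_1,\dots,y_n)^{\rm T}/\sqrt n$,

$$
Y=\Psi\beta+Z+\varepsilon/\sqrt n,
$$

where $Z$ is the truncation error. We write $\Psi_T$ for the blocks indexed by $T$, and $\Pi_T$ for the projection onto their span.

## 3 CNP-SpAM Algorithm

Estimating a block of $d$ coefficients costs $d/n$ in squared error, whereas detecting it costs only $\sqrt d/n$. To benefit from the smaller cost, we rank blocks by centered squared norms. For a Gaussian vector $\zeta$ with known covariance, define

$$
W(\zeta)=\|\zeta\|^2-\operatorname{tr}\operatorname{Cov}(\zeta).
$$

All covariances are conditional on the design and on earlier steps of the algorithm.

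Successive steps use independent copies of the response, a device of Nemirovski (2000). To make $k$ copies, draw independent $N(0,I_n)$ vectors $\xi_t$, let $\bar\xi$ be the mean of these $k$ vectors, and put

$$
Y^{(t)}=Y+\sqrt{k/n}\,(\xi_t-\bar\xi).
$$

Given the design, the copies are independent $N(\Psi\beta+Z,(k/n)I_n)$ vectors.

**Algorithm 1: Centered norm pursuit (CNP-SpAM).**

1. Set $d=\lceil r_{\rm poly}^{-1/(2\alpha)}\rceil$, $R=\lfloor\ell^{3/2}\rfloor$ and $T_0=\emptyset$. Make copies $Y^{(0)},\dots,Y^{(R)}$.
2. For $t=0,\dots,R-1$, let $J_t$ contain the $s$ indices with the largest scores $W\{\Psi_j^{\rm T}(I-\Pi_{T_t})Y^{(t)}\}$. Set $T_{t+1}=T_t\cup J_t$.
3. Regress $Y^{(R)}$ on $\Psi_{T_R}$ by least squares to obtain $\hat\beta$, with $\hat\beta_j=0$ outside $T_R$.
4. Output $\hat S=\{j:W(\hat\beta_j)>\ell^3r_{\rm poly}\}$.

**Remark 1.** Step 2 is a block form of orthogonal matching pursuit, and its analysis uses the familiar contraction argument (Das & Kempe 2011). The centering lets us balance the truncation bias $d^{-2\alpha}$ against $s\sqrt d/n$ instead of $sd/n$.

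## 4 Statistical Inference via Debiased CNP-SpAM

Algorithm 1 can miss components with total squared norm of order $r_{\rm poly}$. Under Condition 3, suitable weights reduce their influence on the estimate of $f_1$.

Let $D=\lceil r_*^{-1/(2\alpha)}\rceil\ge d$, and let $\bar\Psi_j$ be the basis matrix with $D$ columns. Let $\Omega$ be diagonal with entries $\min\{1,(d/k)^\alpha\}$ for $k\le D$. For $V\in\mathbb R^{n\times D}$, put $L_j=V^{\rm T}\bar\Psi_j\Omega$ and $L=(L_2,\dots,L_p)$. We seek $V$ and a symmetric block matrix $B$ such that

$$
V^{\rm T}\bar\Psi_1=I_D,\quad \|V\|^2\le\ell,\quad
L^{\rm T}L\preceq\frac{\ell^2D}{n}I+B,\quad
\max_{j,j'}\|B_{jj'}\|\le\frac{\ell^2\sqrt{Dd}}{n}. \tag{2}
$$

By Schur complementation, (2) is a semidefinite feasibility problem. It combines the debiasing program of Javanmard & Montanari (2014) with a block version of the sparse eigenvalue relaxation of d'Aspremont et al. (2007).

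**Algorithm 2: Inference via debiased CNP-SpAM.**

1. Run Steps 1–3 of Algorithm 1.
2. Solve (2), using only the design. Accept $H_0$ if no solution is found.
3. Compute $\hat\theta=V^{\rm T}\big(Y^{(R)}-\sum_{j\ge2}\Psi_j\hat\beta_j\big)$.
4. Reject $H_0$ if $W(\hat\theta)>\ell^7r_*$.

## 5 Theoretical Results

We begin with the statistical limit. Say that $\hat S$ *selects at level $t$* if, uniformly over the model class,

$$
\mathrm P\big(\{j:\|f_j\|^2\ge t\}\subseteq\hat S\subseteq S\big)\to1 .
$$

Such a selector tests all $p$ components simultaneously. It recovers $S$ exactly when every active component has squared norm at least $t$.

**Theorem 1.** *Under Conditions 1 and 2, some selector selects at level $\ell^4r_{\rm stat}$. Every sequence of tests satisfies $\liminf\mathcal R(\mathcal T,\ell^{-7}r_{\rm stat})\ge1$.*

For the computational limits we use average-case reductions, in the manner of Berthet & Rigollet (2013). Algorithms may be randomized. Real arithmetic and sampling from standard distributions have unit cost. The *advantage* of an algorithm is the difference between its probabilities of outputting 1 under two laws.

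The ordinary planted clique conjecture says that every polynomial-time algorithm has vanishing advantage in detecting a clique of size $N^{1/2-\epsilon}$ planted in $G(N,1/2)$. We also use its versions for arrays.

**Hypothesis $\mathrm{PC}_k$.** *Fix $\epsilon>0$. Let $N_1,\dots,N_k$ lie between two fixed positive powers of $n$, and let $K_i\le N_i^{1/2-\epsilon}$. Under the null, an $N_1\times\dots\times N_k$ array consists of independent fair bits. Under the alternative, a uniformly random $K_1\times\dots\times K_k$ subarray is then set to 1. Every polynomial-time algorithm has vanishing advantage.*

Hypothesis $\mathrm{PC}_2$ is the bipartite planted clique conjecture of Brennan & Bresler (2020). Hypothesis $\mathrm{PC}_3$ is an unbalanced, and less standard, form of the hypergraphic planted clique conjecture used by Zhang & Xia (2018).

**Theorem 2.** *Under Conditions 1 and 2, Algorithm 1 selects at level $\ell^4r_{\rm poly}$. If $\mathrm{PC}_2$ holds, then for every $\epsilon>0$, every polynomial-time test satisfies*

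$$
\liminf\mathcal R(\mathcal T,n^{-\epsilon}r_{\rm poly})\ge1 .
$$

*For $s\le n^{1/(4\alpha+2)}$, the ordinary planted clique conjecture suffices.*

The ratio $r_{\rm poly}/r_{\rm stat}$ has order $\min\{s^{a/2},(n/s)^{1-a}\}$. Hence the gap is polynomial whenever $s$ grows polynomially. It is a nonparametric phenomenon, since both rates tend to order $s/n$ as $\alpha\to\infty$. Estimation of a component shows a similar gap.

**Corollary 1.** *Under Conditions 1 and 2, some estimator satisfies*

$$
\|\hat f_1-f_1\|^2\le\ell^4\{n^{-2\alpha/(2\alpha+1)}+s/n\}
$$

*with probability tending to one. A polynomial-time estimator satisfies this bound with $r_{\rm poly}$ in place of $s/n$. The first bound cannot be improved by a power of $n$. Under $\mathrm{PC}_2$, neither can the second.*

Thus the oracle estimation rate is attainable up to $s\approx n^{1/(2\alpha+1)}$, but efficiently only up to the square root of that sparsity.

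In the designs behind these lower bounds, $x_1$ is nearly determined by all the other covariates together. The next theorem shows that a gap remains without this feature.

**Theorem 3.** *Assume Conditions 1 and 3.*

*(i) Algorithm 2 satisfies $\mathcal R(\mathcal T,\ell^8r_*)\to0$.*

*(ii) If $\mathrm{PC}_3$ holds, then for every $\epsilon>0$, every polynomial-time test satisfies $\liminf\mathcal R(\mathcal T,n^{-\epsilon}r_*)\ge1$.*

*(iii) If $s\le n^{(4\alpha-1)/(8\alpha-1)}$, some test satisfies $\mathcal R(\mathcal T,\ell^8n^{-a})\to0$.*

We have $r_*=n^{-a}$ exactly when $s\le n^{(4\alpha-1)/(8\alpha)}$. For $\alpha=2$, efficient tests therefore lose oracle power at $s\approx n^{7/16}$, while exhaustive search retains it at least up to $n^{7/15}$. The designs used in (ii) have joint density $1+o(1)$ uniformly.

## 6 Discussion

We have found the best power available to a fast test of an additive component under two design conditions. The lower bounds allow arbitrary polynomial-time preprocessing. Under the stated hypotheses, no decorrelation or debiasing scheme can therefore close the gap.

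Several questions remain. Our procedures use $s$, $\alpha$ and the noise variance, and we have not optimized logarithmic factors or studied finite-sample performance. Under Condition 3 we establish the gap, but not the unrestricted minimax rate for every $s$. It would also be desirable to derive Theorem 3(ii) from the ordinary planted clique conjecture.

## Supplementary Material

We first quote Lemma S.1 and then prove Lemmas S.2–S.7. The proofs of the main results follow. Throughout, $n$ is sufficiently large, and probability statements are uniform over the model class.

**Lemma S.1** (Brugiapaglia et al. 2021, Theorem 1.1). *There are absolute constants $c_0,c_1,c_2>0$ with the following property. Let $X_1,\dots,X_n\in\mathbb R^N$ be i.i.d. with $\|X_i\|_\infty\le K$, and let $\mathcal U\subseteq\{u:\|u\|_1\le\sqrt m\}$. Suppose that $0<\eta<c_0$ and $n\ge c_1K^2\eta^{-2}m\log(eN)\log^2(mK^2/\eta)$. Then, with probability at least $1-2e^{-\eta^2n/(mK^2)}$,*

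$$
\sup_{u\in\mathcal U}\Big|\frac1n\sum_i(u^{\rm T}X_i)^2-\mathrm E(u^{\rm T}X_1)^2\Big|\le c_2\eta\Big\{1+\sup_{u\in\mathcal U}\mathrm E(u^{\rm T}X_1)^2\Big\}.
$$

We also use the matrix Bernstein inequality (Tropp 2012) in the following form. Let $M_i$ be independent centered matrices whose dimensions are polynomial in $n$. Suppose $\|M_i\|\le M$, and suppose $\sum\mathrm EM_iM_i^{\rm T}$ and $\sum\mathrm EM_i^{\rm T}M_i$ have norm at most $w$. Then

$$
\Big\|\sum_i M_i\Big\|\le C(\sqrt{w\ell}+M\ell)
$$

with probability at least $1-p^{-3}$.

**Lemma S.2.** *Assume Conditions 1 and 2, and let $d\le\lceil(n/s)^{1/(2\alpha)}\rceil$. With probability tending to one, $\|Z\|^2\le\ell d^{-2\alpha}$ and the eigenvalues of $\Psi_T^{\rm T}\Psi_T$ lie in $[1/(2\kappa),2\kappa]$ for all $|T|\le\bar s$.*

**Proof.** The first claim follows from $\mathrm E\|Z\|^2\le\kappa d^{-2\alpha}$ and Markov's inequality, and holds for any $d$. For the second, apply Lemma S.1 to the unit vectors supported on $\bar s$ blocks. Take $K=\sqrt2$, $m=\bar sd\le n^{1-c}$ and a sufficiently small constant $\eta$. ∎

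**Lemma S.3.** *Let $\zeta\sim N(m,\Gamma)$ in $\mathbb R^d$, with $\|\Gamma\|\le w$. With probability at least $1-4e^{-x}$,*

$$
\big|W(\zeta)-\|m\|^2\big|\le\tfrac12\|m\|^2+6w(\sqrt{dx}+x),\qquad \|\zeta-m\|^2\le 3w(d+x).
$$

**Proof.** By Lemma 1 of Laurent & Massart (2000),

$$
\big|\|\zeta-m\|^2-\operatorname{tr}\Gamma\big|\le2w(\sqrt{dx}+x)
$$

except with probability $2e^{-x}$. Except with the same probability,

$$
2|m^{\rm T}(\zeta-m)|\le2\|m\|\sqrt{2wx}\le\tfrac12\|m\|^2+4wx .
$$

Both claims follow. ∎

The next lemma is a comparison rule in the style of Goldenshluger & Lepski (2011).

**Lemma S.4.** *Let $\hat\theta_T$, $|T|\le2s$, be vectors with $\|\hat\theta_T-\theta^\circ\|\le\Delta$ whenever $T\supseteq S$. Let $\hat T$ minimize $\max_{|T'|\le s}\|\hat\theta_{T\cup T'}-\hat\theta_T\|$ over $|T|\le s$. Then $\|\hat\theta_{\hat T}-\theta^\circ\|\le3\Delta$.*

**Proof.** The criterion is at most $2\Delta$ at $T=S$. Hence $\|\hat\theta_{\hat T\cup S}-\hat\theta_{\hat T}\|\le2\Delta$, and the triangle inequality applies. ∎

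**Lemma S.5.** *Assume Conditions 1 and 3, and let $d\le D\le2n^{2/5}$. With probability tending to one, (2) is feasible and every solution has the following property. For every $b$ with blocks in $\mathbb R^d$ and $|S\cup\operatorname{supp}b|\le\bar s$,*

$$
\Big\|V^{\rm T}\Big(\Psi\beta+Z-\sum_{j\ge2}\Psi_jb_j\Big)-\theta\Big\|^2\le2\lambda\big(\|b-\beta\|^2+d^{-2\alpha}\big)+2\ell^2D^{-2\alpha}, \tag{S.1}
$$

*where $\theta=(\beta_{1k})_{k\le D}$ and $\lambda=\ell^2(D+\bar s\sqrt{Dd})/n$.*

**Proof.** The design law is a mixture that gives weight $1/\kappa$ to the uniform law. Let $\mathcal I$ index the observations drawn from that part. With probability tending to one, $|\mathcal I|\ge n/(2\kappa)$.

Let $A$ be $\bar\Psi_1$ with its rows outside $\mathcal I$ set to zero. Matrix Bernstein gives $A^{\rm T}A\succeq I/(4\kappa)$ with probability tending to one. Then $V=A(A^{\rm T}A)^{-1}$ satisfies $V^{\rm T}\bar\Psi_1=I$ and $\|V\|\le C$. Its rows satisfy $\|V_i\|\le C\sqrt{D/n}$.

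Condition on $\mathcal I$ and on the first covariate. The variables $x_{ij}$ with $i\in\mathcal I$ and $j\ge2$ are independent and uniform. Apply matrix Bernstein to

$$
V^{\rm T}\bar\Psi_j=n^{-1/2}\sum_iV_i\psi(x_{ij})^{\rm T},
$$

with $w,M\le CD/n$. This gives $\|V^{\rm T}\bar\Psi_j\|^2\le C\ell D/n$ for all $j\ge2$. Since $\operatorname{tr}\Omega^2\le2d$, it follows that $\|L_j\|^2\le C\ell D/n$ and $\|L_j\|_F^2\le C\ell Dd/n$.

For $j'\ne j$, condition also on covariate $j$ and write

$$
L_j^{\rm T}L_{j'}=n^{-1/2}\sum_i(L_j^{\rm T}V_i)\{\Omega\psi(x_{ij'})\}^{\rm T}.
$$

Here $w\le C\ell Dd/n^2$ and $M\le C\|L_j\|\sqrt{Dd}/n$. Hence $\|L_j^{\rm T}L_{j'}\|\le C\ell\sqrt{Dd}/n$ for all such pairs. Let $B$ consist of the off-diagonal blocks of $L^{\rm T}L$. Then all inequalities in (2) hold with inverse polynomial slack, so a solution can be found in polynomial time.

For any solution and any $u$ supported on $\bar s$ blocks, (2) and the Cauchy–Schwarz inequality give

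$$
\|Lu\|^2\le\lambda\|u\|^2. \tag{S.2}
$$

Let $\bar\beta$ and $\bar Z$ correspond to truncation at $D$, and pad $b$ with zeros. The vector in (S.1) equals $Lu+V^{\rm T}\bar Z$, where $u_j=\Omega^{-1}(\bar\beta_j-b_j)$. Condition 1 gives $\|u\|^2\le\|b-\beta\|^2+d^{-2\alpha}$. Finally, $\|\bar Z\|^2\le\ell D^{-2\alpha}$ as in Lemma S.2. ∎

The last two lemmas convert Gaussian matrices with unknown means into a sample from (1). We generate the response first and the covariates afterwards.

Let $(\omega_i,y_i)$ be i.i.d., with $\omega_i$ uniform and independent of $y_i\sim N\{0,(1-v)^{-1}\}$, where $0\le v\le1/2$. We use two choices of a kernel $\mu_\omega$ and a map $\phi$ into $\mathbb R^D$.

- **Scheme I.** Here $D=1$ and $\phi(\omega,y)=y$. A draw from $\mu_\omega$ equals $\omega$ with probability $\gamma_0=1/(\ell^2\sqrt s)$, and is uniform otherwise.
- **Scheme II.** Here $\mu_\omega$ is uniform and $\phi(\omega,y)=\psi(\omega)+y\sigma/\sqrt D$, for a given $\sigma\in\{\pm1\}^D$.

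**Lemma S.6.** *Suppose $Dd\le n^{1-c}$ and $q\le p$. Let $G_1,\dots,G_q\in\mathbb R^{D\times d}$ have independent Gaussian entries of unit variance, with unknown means $\Theta_1,\dots,\Theta_q$. In either scheme, a polynomial-time algorithm produces variables $x_{ij}$ whose joint law with the $(\omega_i,y_i)$ is within $o(1)$ in total variation of the following law. Given the $(\omega_i,y_i)$, the $x_{ij}$ are independent, with $\mu_{\omega_i}$-density*

$$
2\int\Phi\Big[\sqrt{\tfrac\pi2}\,\{t(x)-t(x')\}\Big]\mu_{\omega_i}(dx')=1+t(x)-\mu_{\omega_i}t+O(\|t\|_\infty^3), \tag{S.3}
$$

*where $t(x)=\phi(\omega_i,y_i)^{\rm T}\Theta_j\psi(x)/(\ell\sqrt n)$.*

**Proof.** For each $i$ and $j$, draw two independent candidates $x'_{ij},x''_{ij}$ from $\mu_{\omega_i}$. Put

$$
b_{ij}=\phi(\omega_i,y_i)\otimes\{\psi(x'_{ij})-\psi(x''_{ij})\}.
$$

In both schemes each candidate is marginally uniform and independent of $\phi(\omega_i,y_i)$. Hence $\mathrm Eb_{ij}b_{ij}^{\rm T}\preceq CI$. Except with negligible probability, all $|y_i|\le\ell$, and then $\|b_{ij}\|^2\le C\ell^2Dd$. Matrix Bernstein, applied after this truncation, gives $\sum_ib_{ij}b_{ij}^{\rm T}\preceq CnI$ for all $j$, with probability tending to one.

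On this event the matrix $H_j$ with rows $\sqrt{\pi/2}\,b_{ij}^{\rm T}/(\ell\sqrt n)$ has norm at most 1. View $G_j$ as a vector and form

$$
\zeta_j=H_jG_j+(I-H_jH_j^{\rm T})^{1/2}\xi_j,
$$

with fresh $\xi_j\sim N(0,I_n)$. Given the pairs and the candidates, the $\zeta_j$ are independent $N(H_j\Theta_j,I_n)$ vectors.

Set $x_{ij}=x'_{ij}$ if the $i$th entry of $\zeta_j$ is positive, and $x_{ij}=x''_{ij}$ otherwise. Averaging over the candidates gives the left side of (S.3). The right side follows from $2\Phi(\sqrt{\pi/2}\,u)=1+u+O(|u|^3)$. ∎

**Lemma S.7.** *Let $J\subseteq\{2,\dots,p\}$ with $|J|<s$. Under a design $P_0$, let $x_1$ be uniform. Given $x_1$, let the $x_j$, $j\in J$, be i.i.d. from $\nu_{x_1}$ and independent of the other covariates. Assume that each $\nu_\omega$ is within $s^{-1/2}$ of the uniform law in total variation. Let $\int g=0$ and $\|g\|_\infty\le\tau$.*

*Under a law $\tilde P$, let the covariates outside $J$ be distributed as under $P_0$, independently of $y\sim N\{0,(1-v)^{-1}\}$. Given these, let the $x_j$, $j\in J$, be i.i.d. with a $\nu_{x_1}$-density that depends only on $(x_1,y)$ and equals $1+y(g-\nu_{x_1}g)+O(\eta)$ uniformly for $|y|\le\ell$. Suppose that*

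$$
s\tau^2+ns(\tau^4+\eta^2)+n\big(v-|J|\,\|g\|^2\big)^2\le n^{-c}. \tag{S.4}
$$

*Then $n$ draws from $\tilde P$ are within $o(1)$ in total variation of a sample from (1) in which*

$$
f_j=g\quad(j\in J),\qquad f_1(\omega)=-|J|\,\nu_\omega g,
$$

*all other components vanish, and the design has $P_0$-density $1+O(1/\ell)$ uniformly.*

**Proof.** Put $h(x)=\sum_{j\in J}\{g(x_j)-\nu_{x_1}g\}$, which is the stated regression function. Define

$$
P^*(dx,dy)\propto e^{yh(x)}\varphi(y)\,P_0(dx)\,dy .
$$

Under $P^*$, the response given $x$ is exactly $N\{h(x),1\}$. The design has $P_0$-density proportional to $e^{h^2/2}$.

To compare $P^*$ with $\tilde P$, let $M_\omega(y)=\nu_\omega e^{y(g-\nu_\omega g)}$. Under $P^*$, the pair $(x_1,y)$ has density proportional to $\varphi(y)M_{x_1}(y)^{|J|}$. Given this pair, the $x_j$ with $j\in J$ are i.i.d. with density $e^{y(g-\nu_{x_1}g)}/M_{x_1}(y)$. The remaining covariates have the same conditional law under $P^*$ and $\tilde P$.

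Jensen's inequality and Hoeffding's lemma give $1\le M_\omega(y)\le e^{y^2\tau^2/2}$. So $|y|>\ell$ has negligible probability under both laws. The variance of $g$ under $\nu_\omega$ is $\|g\|^2+O(\tau^2/\sqrt s)$, and $s\tau^3\le\sqrt s\,\tau^2$. Thus, for $|y|\le\ell$,

$$
|J|\log M_\omega(y)=\tfrac12vy^2+O(\Delta),\qquad
\Delta=\ell^3\Big(\sqrt s\,\tau^2+\big|v-|J|\,\|g\|^2\big|\Big).
$$

The two laws of $(x_1,y)$ therefore have squared Hellinger distance $O(\Delta^2)$, up to a negligible term. For $|y|\le\ell$, the two conditional densities of each $x_j$ are $1+o(1)$ and differ by $O(\ell^2\tau^2+\eta)$. Squared Hellinger distance is subadditive over products. For the whole sample it is therefore at most

$$
Cn\{\Delta^2+s(\ell^4\tau^4+\eta^2)\}+o(1)=o(1).
$$

Finally, Hoeffding's inequality gives $P_0(|h|>u)\le2e^{-u^2/(2s\tau^2)}$. Replacing $e^{h^2/2}$ by $e^{\min(h^2,1/\ell)/2}$ thus changes the design negligibly in total variation. The new design has the required density. ∎

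**The reduction.** All our lower bounds use one construction. Let $q=\lfloor(p-2)/2\rfloor$. Attach $q$ covariates to $x_1$ and $q$ others to $x_2$. A leftover covariate is independent and uniform. Given $G_1,\dots,G_q$ and a test $\mathcal T$, proceed as follows.

1. Toss a fair coin $m\in\{1,2\}$. Independently draw uniform $x_{i1},x_{i2}$ and $y_i\sim N\{0,(1-v)^{-1}\}$.
2. Generate the covariates attached to $x_m$ by Lemma S.6, with $\omega_i=x_{im}$. Draw those attached to $x_{3-m}$ directly from $\mu_{x_{i,3-m}}$.
3. Output $\mathcal T$ if $m=1$, and $1-\mathcal T$ if $m=2$.

If all means $\Theta_j$ vanish, the law of the sample does not depend on $m$, up to $o(1)$. The output is then 1 with probability $1/2+o(1)$.

Suppose instead that for $m=1$ the sample is within $o(1)$ of a model in the class with $\|f_1\|^2\ge t$ and $f_2=0$. By symmetry, for $m=2$ it is within $o(1)$ of a model with $f_1=0$. The reduction then has advantage at least

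$$
\tfrac12\{1-\mathcal R(\mathcal T,t)\}-o(1). \tag{S.5}
$$

We record what Scheme I yields. Suppose $\Theta_j=\vartheta^{\rm T}$ on a set $J$ with $|J|<s$, and $\Theta_j=0$ elsewhere. Assume that

$$
\|\vartheta^{\rm T}\psi\|_\infty\le\ell\|\vartheta\|,\qquad
\mathcal E:=s\|\vartheta\|^2/n\le C\min\{d^{-2\alpha},r_{\rm poly}\}. \tag{S.6}
$$

The first bound holds with probability tending to one for any vector of length at most $n$ whose entries have independent random signs. This follows from Hoeffding's inequality on a grid of $n^3$ points.

Apply Lemma S.7 with

$$
\nu=\mu,\qquad g=\frac{\vartheta^{\rm T}\psi}{\ell\sqrt n},\qquad \tau^2=\mathcal E/s,\qquad \eta=\ell^3\tau^3,\qquad v=|J|\,\|g\|^2 .
$$

Condition (S.4) holds because $ns\tau^4\le C(s/n)^{2a-1}$. We obtain $f_1=-|J|\gamma_0g$, and so

$$
\|f_1\|^2=(|J|/s)^2\,\mathcal E/\ell^6. \tag{S.7}
$$

The Sobolev sum is at most $2sd^{2\alpha}\|g\|^2=O(\ell^{-2})$, so Condition 1 holds. Under $P_0$, different frequencies are uncorrelated. At a common frequency, a covariate has correlation $\gamma_0$ with the one it is attached to, and correlation $\gamma_0^2$ with the others in its group. On $\bar s$ covariates, the Gram operator thus differs from the identity by at most $\gamma_0\sqrt{\bar s}+\gamma_0^2\bar s=o(1)$. The final design has $P_0$-density $1+o(1)$, so Condition 2 holds.

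**Proof of Theorem 1.** Write $r=r_{\rm stat}$, take $d=\lceil r^{-1/(2\alpha)}\rceil$, and work on the event of Lemma S.2. Let $\hat\beta^T$ be the least squares fit of $Y$ on $\Psi_T$. If $T\supseteq S$ and $|T|\le2s$, its mean is within squared distance $2\kappa\|Z\|^2$ of $\beta$. Its covariance has norm at most $2\kappa/n$.

Apply Lemma S.3 with $x=(2s+2)\log p$, and note that $d^{-2\alpha}+(\sqrt{ds}+s)/n\le Cr$. With probability tending to one, for all such $T$ and all $j$,

$$
\tfrac14\|f_j\|^2-C\ell r\le W(\hat\beta^T_j)\le3\|f_j\|^2+C\ell r. \tag{S.8}
$$

Define

$$
W_j=\min_{|T|\le s}\ \max_{|T'|\le s}W(\hat\beta_j^{T\cup T'}).
$$

Taking $T=S$ shows that $W_j$ obeys the upper bound in (S.8). Taking $T'=S$ shows that it obeys the lower bound. Hence $\{j:W_j>\ell^3r\}$ selects at level $\ell^4r$.

For the lower bound, use Scheme I. Let $J$ be uniform of size $s-1$, and let $\vartheta$ have entries of equal size and independent signs. Make whichever of the following choices gives the larger $\mathcal E$:

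$$
d=1,\ \ \|\vartheta\|^2=1;\qquad\text{or}\qquad d=\lceil(n/\sqrt s)^{2/(4\alpha+1)}\rceil,\ \ \|\vartheta\|^2=\sqrt{d/s}.
$$

Then (S.6) holds with probability tending to one, and $\mathcal E\asymp r$. By (S.7), $\|f_1\|^2\ge\ell^{-7}r$.

Let $(\vartheta',J')$ be an independent copy, and put $N=|J\cap J'|$. The likelihood ratio of $(G_j)$ against pure noise has second moment $\mathrm E\exp(N\vartheta^{\rm T}\vartheta')$. For the first choice this is at most $\mathrm Ee^N$. For the second it is at most

$$
\mathrm E\exp\{N^2\|\vartheta\|^4/(2d)\}\le\mathrm Ee^N .
$$

Comparison with binomial sampling gives $\mathrm Ee^N\le(1+2s/q)^s\to1$. So every algorithm has vanishing advantage, and (S.5) completes the proof. ∎

**Proof of Theorem 2.** Write $r=r_{\rm poly}$, so that $s\sqrt d/n\asymp d^{-2\alpha}\asymp r$. Work on the event of Lemma S.2. Put

$$
e_t=(I-\Pi_{T_t})(\Psi\beta+Z),\qquad q_{tj}=\|\Psi_j^{\rm T}e_t\|^2 .
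$$

Given the design, $Y^{(t)}$ is independent of $T_t$. By Lemma S.3, with probability tending to one, every score differs from $q_{tj}$ by at most $q_{tj}/2+\eta$, where $\eta=C\ell^{5/2}\sqrt d/n$. Comparing $J_t$ with a set of size $s$ that contains $S$ gives

$$
\sum_{j\in J_t}q_{tj}\ge\frac13\sum_{j\in S}q_{tj}-\frac43s\eta .
$$

The vector $e_t$ is orthogonal to $\Psi_{T_t}$, and $e_t-Z$ lies in the span of $\Psi_{S\cup T_t}$. Therefore

$$
\sum_{j\in S}q_{tj}=\|\Psi_{S\cup T_t}^{\rm T}e_t\|^2\ge\frac{\|e_t\|^2-\|Z\|^2}{2\kappa}.
$$

Also $\|e_t\|^2-\|e_{t+1}\|^2\ge\|\Pi_{J_t}e_t\|^2\ge\sum_{j\in J_t}q_{tj}/(2\kappa)$. Combining these bounds,

$$
\|e_{t+1}\|^2\le\Big(1-\frac1{12\kappa^2}\Big)\|e_t\|^2+\|Z\|^2+s\eta .
$$

Since $\|e_0\|^2\le C\ell$ and $R/\ell\to\infty$, we get $\|e_R\|^2\le C\ell^{5/2}r$. The conditional mean $b$ of $\hat\beta$ satisfies $\Psi(b-\beta)=Z-e_R$. Hence

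$$
\|b-\beta\|^2\le C\ell^{5/2}r. \tag{S.9}
$$

Lemma S.3 now gives (S.8) for every $W(\hat\beta_j)$, with $\ell^{5/2}$ in place of $\ell$. This proves the upper bound.

For the lower bound, we first convert bits to Gaussians, following Ma & Wu (2015) and Brennan et al. (2018). Replace each 1 by a draw from $N(1/\ell,1)$. Replace each 0 by a draw from the density proportional to $\{2\varphi(z)-\varphi(z-1/\ell)\}_+$. The expression in braces is negative only for $z>\ell\log2$. So a fair bit becomes $N(0,1)$, up to negligible total variation.

Fix $\epsilon'<\min(\epsilon,\delta)/8$. Apply this conversion to an instance of $\mathrm{PC}_2$ of size $d\times q$, with $K_1=\lfloor d^{1/2-\epsilon'}\rfloor$ and $K_2=s-1$. Multiply the rows by independent signs, and use the columns as the $G_j$ in Scheme I.

Under the alternative, $\|\vartheta\|^2=K_1/\ell^2$ and $\mathcal E\asymp rd^{-\epsilon'}/\ell^2$. Thus (S.6) holds with probability tending to one, and (S.7) gives $\|f_1\|^2\ge n^{-\epsilon}r$. The claim follows from (S.5).

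Now suppose $s\le n^{1/(4\alpha+2)}$, so that $s\le\sqrt d$ and $r\le n^{-2/3}$. If $s<n^{2\epsilon'}$, then $r\le n^{\epsilon'}r_{\rm stat}$ and Theorem 1 gives the claim.

Otherwise, start from a graph on $2d$ vertices with clique size $K_1$. Take the adjacency block between the first $d$ vertices and $\lfloor s\sqrt d\rfloor$ of the others, and pad it with fair bits. With probability tending to one, the number of planted rows has order $K_1$, and $|J|\asymp sd^{-\epsilon'}$. These counts are unknown, so we use $v=0$. This is allowed in (S.4), because $nr^2\le n^{-1/3}$. Then (S.7) gives

$$
\|f_1\|^2\ge c\,r\,d^{-3\epsilon'}/\ell^8\ge n^{-\epsilon}r,
$$

and (S.5) applies again. ∎

**Proof of Corollary 1.** Let $r=n^{-2\alpha/(2\alpha+1)}+s/n$ and $d=\lceil r^{-1/(2\alpha)}\rceil$. Lemmas S.2 and S.3 give $\|\hat\beta_1^T-\beta_1\|^2\le C\ell r$ for all $T\supseteq S$ with $|T|\le2s$. Lemma S.4 yields the first estimator.

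For the second, keep the first $\min\{d,\lceil n^{1/(2\alpha+1)}\rceil\}$ entries of $\hat\beta_1$, with $d$ and $\hat\beta$ now taken from Algorithm 1. Its bound follows from (S.9) and Lemma S.3.

The term $n^{-2\alpha/(2\alpha+1)}$ is necessary even with one covariate (Stone 1982). Thresholding $\|\hat f_1\|$ gives a test, so the other terms are necessary by Theorems 1 and 2. ∎

**Proof of Theorem 3.** Write $r=r_{\rm poly}$. The choices of $d$ and $D$ in Algorithms 1 and 2 give

$$
s\sqrt d/n\asymp r,\qquad \sqrt D\max(1/n,r^2)\asymp D^{-2\alpha}\asymp r_*,\qquad d\le D\le2n^{2/5}. \tag{S.10}
$$

*(i)* Given the design and $T_R$, the vector $\hat\theta$ is Gaussian. By Lemma S.2, the linear map from $Y^{(R)}$ to $\hat\theta$ has norm at most $C\|V\|$. So its covariance has norm at most $C\ell^{5/2}/n$. By (S.1) and (S.9), its squared bias is at most

$$
C\ell^{13/2}\big(Dr/n+\sqrt D\,r^2+D^{-2\alpha}\big)\le C\ell^{13/2}r_* .
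$$

Here we used (S.10) and $\sqrt D\,r/n\le r/\sqrt n\le\max(1/n,r^2)$. Lemma S.3 with $x=\ell$ gives

$$
\tfrac14\|f_1\|^2-C\ell^{13/2}r_*\le W(\hat\theta)\le3\|f_1\|^2+C\ell^{13/2}r_*
$$

with probability tending to one. This proves (i).

*(ii)* If $r^2\le1/n$, then $r_*=n^{-a}$. The claim is then the oracle lower bound for a uniform design (Ingster & Sapatinas 2009). Assume $r^2>1/n$, so that $r_*=r^{2a}$.

Take an instance of $\mathrm{PC}_3$ of size $D\times d\times q$, with

$$
K_1=\lfloor D^{1/2-\epsilon'}\rfloor,\qquad K_2=\lfloor d^{1/2-\epsilon'}\rfloor,\qquad K_3=s-1,
$$

and $\epsilon'$ as before. Convert its bits to Gaussians. Multiply along the first two modes by independent random sign vectors, and call the first of these $\sigma$. Use the slices as the $G_j$ in Scheme II.

A planted slice has mean $uw^{\rm T}/\ell$. The vectors $u$ and $w$ have $K_1$ and $K_2$ nonzero entries, each $\pm1$, and $\sigma^{\rm T}u=K_1$. In (S.3) we therefore have $t(x)=k(\omega,x)+yg(x)$, where

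$$
k(\omega,x)=\frac{\{u^{\rm T}\psi(\omega)\}\{w^{\rm T}\psi(x)\}}{\ell^2\sqrt n},\qquad
g(x)=\frac{K_1\,w^{\rm T}\psi(x)}{\ell^2\sqrt{nD}} .
$$

By the random signs, with probability tending to one,

$$
\|k\|_\infty\le\gamma:=(Dd)^{1/4}/\sqrt n,\qquad \|g\|_\infty\le\tau:=d^{1/4}/\sqrt n .
$$

From (S.10), we have $\gamma^2\le\tau\le\gamma$ and

$$
s\tau^2\asymp r,\qquad s\gamma^2\asymp r^{2a-1},\qquad ns\tau^2\gamma^2\asymp r^{2a-1/a}. \tag{S.11}
$$

All three quantities are at most $n^{-c}$, because $a\ge4/5$.

Let $\nu_\omega(dx)=\{1+k(\omega,x)\}dx$. Divide (S.3) by $1+k$ and use $|\nu_\omega g|\le\tau\gamma$. For $|y|\le\ell$, the $\nu_\omega$-density of a planted covariate is

$$
1+y(g-\nu_\omega g)+O(\ell^3\tau\gamma).
$$

By (S.11), Lemma S.7 applies with $\eta=\ell^3\tau\gamma$ and the known value $v=(s-1)\|g\|^2$. It gives

$$
f_1=-\frac{(s-1)K_1K_2}{\ell^4n\sqrt D}\,u^{\rm T}\psi,\qquad
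\|f_1\|^2\asymp\frac{r_*}{\ell^8D^{3\epsilon'}d^{2\epsilon'}} .
$$

Hence $\|f_1\|^2\ge n^{-\epsilon}r_*$. Condition 1 holds because $D^{2\alpha}\|f_1\|^2+sd^{2\alpha}\|g\|^2=o(1)$.

It remains to arrange Condition 3. The design $P_0$ has density $\prod_{j\in J}\{1+k(x_1,x_j)\}$. Given $x_1$, the logarithm of this density is a sum of fewer than $s$ independent terms. Under either $P_0$ or the uniform law, these terms are bounded by $2\gamma$ and have means $O(\gamma^2)$.

By Hoeffding's inequality and (S.11), the sum exceeds $1/\ell$ in absolute value with negligible probability under both laws. Clipping the product to $[e^{-1/\ell},e^{1/\ell}]$ and renormalizing therefore changes the design negligibly. The final design has density $1+O(1/\ell)$. Now (S.5) proves (ii).

*(iii)* The model class increases with $s$, so take $s=\lfloor n^{(4\alpha-1)/(8\alpha-1)}\rfloor$. Reset

$$
d=\lceil(n/s)^{1/(2\alpha)}\rceil,\qquad D=\lceil n^{2/(4\alpha+1)}\rceil .
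$$

Then $d\le D\le s$ and $s^2\sqrt d\asymp n$. Solve (2) for these values, and make two copies of $Y$. For each $|T|\le2s$, fit least squares on $\Psi_T$ and form $\hat\theta_T$ as in Step 3 of Algorithm 2, using the first copy throughout.

Let $m_T$ be the conditional mean of $\hat\theta_T$, and let $\xi$ be the noise in that copy. By (S.2) and Lemma S.2, the vector $\hat\theta_T-m_T-V^{\rm T}\xi$ is centered Gaussian with covariance at most $(C\lambda/n)I_D$. Lemma S.3 bounds its squared norm, simultaneously for all $T$, by

$$
C\lambda(D+s\ell)/n\le C\ell^5s^2\sqrt{Dd}/n^2\le C\ell^5n^{-a}.
$$

For $T\supseteq S$, inequality (S.1) gives the same bound for $\|m_T-\theta\|^2$.

Apply Lemma S.4 with $\theta^\circ=\theta+V^{\rm T}\xi$. Together with the simultaneous noise bound, it gives $\|m_{\hat T}-\theta\|^2\le C\ell^5n^{-a}$. Recompute $\hat\theta_{\hat T}$ from the second copy, and reject when its centered squared norm exceeds $\ell^7n^{-a}$. Lemma S.3 completes the proof as in (i). ∎
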